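\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Mixing Times for Localised Surrogate Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

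\begin{document}
\maketitle

Labels: \textit{Markov Chain Monte Carlo, Surrogates, Mixing Times, Lower Bounds}

\begin{abstract}
\noindent
The DART sampler of Kutri and Scheichl draws Metropolis--Hastings proposals from
a tempered and localised surrogate density. For strongly log-concave targets with
condition number $\kappa$ in dimension $d$, they proved the warm-start mixing time
$\mc O(\kappa\max\{\kappa,d\}\log(1/\delta))$. We show that, for the same targets
and surrogates, weaker localisation gives
$\mc O(\kappa\max\{\kappa/d,\sqrt d\}\log(1/\delta))$. This holds for subexponential
$\kappa$ and polynomially small $\delta$, with no hidden logarithms. If the surrogate is
quadratic, or sufficiently smooth, then $\sqrt d$ improves to $d^{1/3}$. For
$\log d\lesssim\kappa\le d^2$ both rates are optimal up to a universal constant, over all
choices of the tempering and localisation parameters. For larger $\kappa$ the best choice
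in the worst case is to ignore the surrogate. The $\sqrt d$ rate also holds for a version of
DART that needs no normalising constants. The main new tool is a Lipschitz flow that
compensates for the states at which most proposals are rejected.
\end{abstract}

\section{Motivation}

Let $\Pi$ be a probability measure on $\R^d$ with density $\pi\propto e^{-f}$. Suppose that
each evaluation of $f$ is costly, while a cheap approximation $g$ is at hand. Surrogate
transitions \cite{Liu01} and delayed acceptance \cite{CF05} let $g$ do the exploring
and call $f$ only to accept or reject.

Kutri and Scheichl \cite{KS26} recently proved a mixing time guarantee for a method of
this kind, Delayed Acceptance with Regularisation and Tempering (DART). Let $f$ be
$\lambda$-strongly convex with $L$-Lipschitz gradient, put $\kappa=L/\lambda$, and let the
squared gradient error of the surrogate be of order $L\max\{1,\kappa/d\}$ on a ball that
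carries most of the target mass. Their main theorem bounds the $\delta$-mixing time from a
$\beta$-warm start $\mu$ by
\begin{equation}\label{eq:KS}
  t_\delta(\mu)\lesssim\kappa\max\{\kappa,d\}\log\frac{2\beta}{\delta}.
\end{equation}

This leaves open how much the surrogate gains. The Metropolised random walk (MRW) uses no
surrogate and already has a spectral gap of order at least $1/(\kappa d)$ \cite{ALPW24}.
For the Metropolis-adjusted Langevin algorithm (MALA), the linear dependence on $d$ in
\cite{DCWY19} was lowered to $\sqrt d$ in \cite{CLA21}, and $\kappa\sqrt d$ was shown to be
the minimax rate up to logarithmic factors in \cite{WSC22}. A footnote in \cite{KS26}
anticipates such a refinement for DART. We know of no proof, and of no lower bound for DART.

A surrogate can also be used inside a proximal sampler, which localises around a random
point instead of the current state. If $f-g$ is convex and globally $\eta$-Lipschitz, this
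takes $\tilde{\mc O}(1+\eta^2/\lambda)$ evaluations \cite{GLL22}; see \cite{VN26} for exact
steps with Lipschitz potentials. Those results concern different chains, and we make no claim that DART is
optimal among all samplers. On the contrary, our lower bound shows that no tuning of DART
achieves a dimension-free rate.

\subsection*{Our Contributions}

We determine the worst-case mixing time of DART through three results.

The first is an upper bound (Theorem~\ref{thm:upper}). For a surrogate with gradient error
$\eta$ and roughness $\Lambda\in[0,L]$ (Definition~\ref{def:rough}), the prefactor in
\eqref{eq:KS} can be replaced by
\[
  \frac{\Lambda\sqrt d+Ld^{1/3}+\eta^2}{\lambda}.
\]
This proves the anticipated rate, without the logarithmic losses in the corresponding MALA
results \cite{CLA21,WSC22}. It also divides the term $\kappa^2$ by $d$, and it goes below
$\sqrt d$ for smooth surrogates such as the Laplace approximation, for which $\Lambda=0$.
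The surrogate need not be convex, and nothing is assumed about its mode.

The second is a matching lower bound (Theorem~\ref{thm:lower}). A single target and
surrogate are hard for all parameter choices at once. Under the hypotheses of \cite{KS26},
and in the range of Corollary~\ref{cor:minimax}, the coefficients of $\log(1/\delta)$
compare as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\kappa\le d$ & $d\le\kappa\le d^{3/2}$ & $d^{3/2}\le\kappa\le d^2$ & $d^2\le\kappa$\\
\midrule
DART, upper bound \cite{KS26} & $\kappa d$ & $\kappa^2$ & $\kappa^2$ & $\kappa^2$\\
MRW, upper bound \cite{ALPW24} & $\kappa d$ & $\kappa d$ & $\kappa d$ & $\kappa d$\\
DART, exact order & $\kappa\sqrt d$ & $\kappa\sqrt d$ & $\kappa^2/d$ & $\kappa d$\\
\bottomrule
\end{tabular}
\end{center}

The third concerns implementation (Corollary~\ref{cor:exchange}). The bound \eqref{eq:KS}
assumes that a ratio of normalising constants is known exactly. One more surrogate draw per
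step removes this assumption and preserves the $\sqrt d$ rate.

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:dart}
describes the chain and states the results, which are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The symbol $\norm\cdot$ denotes the Euclidean or operator norm, $\mathbb B(x,R)$ a closed ball, and
$\xi$ a standard Gaussian vector. We put $a_+=\max\{a,0\}$, $\nu(\varphi)=\int\varphi\dd\nu$ and
$\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal
constants, and $c,C>0$ are universal constants that may change between lines.

\subsection{Mixing Times and Dirichlet Forms}

A probability measure $\mu$ is \emph{$\beta$-warm} if $\mu\le\beta\Pi$. For a chain $T$ we set
$t_\delta(\mu)=\inf\{i:\tv{T^i\mu-\Pi}<\delta\}$. As in the proof of \eqref{eq:KS}, chains are
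made lazy, so they hold with probability $1/2$. A lazy $\Pi$-reversible chain acts on
$L^2(\Pi)$ with spectrum in $[0,1]$. Its Dirichlet form
$\mc E(\varphi)=\ip{\varphi,(I-T)\varphi}_{\Pi}$ therefore satisfies
\begin{equation}\label{eq:decay}
  \Var_\Pi(T\varphi)\le\Var_\Pi(\varphi)-\mc E(\varphi).
\end{equation}

\subsection{Functional Inequalities}

Let $\nu$ be $m$-strongly log-concave with mode $a$. We use the following standard facts
\cite{BGL14,OV00}, in which $F$ is Lipschitz, $\rho$ is a probability measure, and $\mc W_2$ is the
Wasserstein distance:
\begin{gather}
  \Var_\nu(F)\le m^{-1}\nu(\norm{\nabla F}^2),\qquad
  \nu(e^{F-\nu(F)})\le e^{\operatorname{Lip}(F)^2/(2m)},\label{eq:PI}\\
  \tfrac m2\mc W_2^2(\rho,\nu)\le\KL(\rho\,\|\,\nu)\le
  \tfrac1{2m}\,\rho\big(\norm{\nabla\log\tfrac{\mathrm d\rho}{\mathrm d\nu}}^2\big).\label{eq:LSI}
\end{gather}
Since $\nu(\norm{\cdot-a}^2)\le d/m$, the second inequality in \eqref{eq:PI} gives
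\begin{equation}\label{eq:ball}
  \nu\big(\norm{\cdot-a}>2\sqrt{d/m}\big)\le e^{-d/2}.
\end{equation}
If $\nu\propto e^{-f^\circ}$ with $f^\circ$ smooth and convex, then the Langevin semigroup $P_t$ with generator
$\mc L=\frac12(\Delta-\ip{\nabla f^\circ,\nabla})$ satisfies \cite[Sections~3.2 and~4.7]{BGL14}
\begin{equation}\label{eq:semigroup}
  \norm{\nabla P_tF}\le P_t\norm{\nabla F},\qquad
  t\norm{\nabla P_tF}^2\le P_t(F^2)-(P_tF)^2\le tP_t(\norm{\nabla F}^2).
\end{equation}

\section{Localised Surrogate Transitions}\label{sec:dart}

Fix a tempering parameter $\theta\in[0,1]$ and a localisation parameter $\gamma>0$. From the
state $x$, DART proposes $z$ from the measure $\Pi_x$ with density
\[
  \pi_x(z)=N_x^{-1}e^{-V_x(z)},\qquad V_x(z)=\theta g(z)+\frac\gamma2\norm{z-x}^2,
\]
and accepts it with probability
\begin{equation}\label{eq:alpha}
  \alpha(x,z)=\min\{1,e^{W(z)-W(x)}\},\qquad W(x)\coloneqq-f(x)+\theta g(x)-\log N_x.
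\end{equation}
We include the endpoint $\theta=0$, which is MRW. For $\theta=1/2$ and $g=f$, the proposal is
the square-root locally balanced proposal of Zanella \cite{Zan20}. With
$J(x,z)=\pi(x)\pi_x(z)$, the Dirichlet form of the lazy chain is
\begin{equation}\label{eq:form}
  \mc E(\varphi)=\frac14\iint(\varphi(z)-\varphi(x))^2\min\{J(x,z),J(z,x)\}\dd x\dd z,
\end{equation}
and the minimum equals $\alpha(x,z)J(x,z)$. We also write $J$ for the measure with this density.
When $\Pi_x$ cannot be sampled directly, $z$ is produced by $n$ steps of a \emph{root chain}
$Q_x$ that targets $\Pi_x$ and starts from a measure $\mu_x$.

\subsection{An Improved Mixing Time Guarantee for DART}

The following two conditions are implied by the hypotheses of \cite{KS26}.

\begin{condition}\label{cnd:target}
The potential $f$ is $\lambda$-strongly convex, with $L$-Lipschitz gradient and minimiser
$x^\star$. The surrogate $g$ has an $M$-Lipschitz gradient, where $M\le L$. We write
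$\kappa=L/\lambda$ and $\mc K=\mathbb B(x^\star,3\sqrt{d/\lambda})$.
\end{condition}

\begin{condition}\label{cnd:root}
There is $\omega>0$ with the following property. If $V_x$ has condition number at most $3$
and $\mu_x\le\beta_x\Pi_x$, then $\tv{Q_x^n\mu_x-\Pi_x}\le\varepsilon$ for
$n\gtrsim d^\omega\log(2\beta_x/\varepsilon)$.
\end{condition}

The dimension dependence is governed by the effect of Gaussian averaging on $\nabla g$.

\begin{definition}[Roughness]\label{def:rough}
The surrogate has \emph{roughness at most $\Lambda$} if
\[
  \norm{\E\nabla g(x+\sqrt s\,\xi)-\nabla g(x)}\le(\Lambda\sqrt s+L^{3/2}s)\sqrt d
  \qquad\text{for all }x\in\R^d,\ s>0.
\]
\end{definition}

The value $\Lambda=L$ is always admissible. We may take $\Lambda=0$ if $g$ is quadratic or, by
It\^o's formula, if $g$ is $C^3$ with $\norm{\nabla\Delta g}\le2L^{3/2}\sqrt d$. If $g$ is the sum of a
quadratic and a function with $\Lambda$-Lipschitz gradient, its roughness is at most $\Lambda$.

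\begin{theorem}\label{thm:upper}
There are universal constants $C_0,c_0>0$ for which the following holds. Let $f$ and $g$ satisfy
Condition~\ref{cnd:target}, and let $g$ have roughness at most $\Lambda\le L$. Let $\mu$ be
$\beta$-warm, let $\delta\in(0,1)$ and $d\ge3$, and put
\[
  \tau\coloneqq\max\Big\{1,\ \frac{\log(2\beta/\delta)}{\log^2(\kappa d)}\Big\}.
\]
Assume:
\begin{enumerate}[label=(\roman*)]
\item \emph{Gradient fidelity.} $\sup_{x\in\mc K}\norm{\nabla f(x)-\nabla g(x)}\le\eta$.
\item \emph{Localisation.} $\theta=1/2$, $\gamma\beta/(\lambda\delta)\le e^{c_0d}$, and
\begin{equation}\label{eq:gamma}
  \gamma\ge C_0\big(\Lambda\sqrt{d\tau}+L(d\tau)^{1/3}+\eta^2\tau\big).
\end{equation}
\item \emph{Root chain mixing.} Either proposals are exact, or the root chains satisfy
Condition~\ref{cnd:root}, start from $\mu_x=\mc N(x,(2\gamma+M)^{-1}\mathbb I)$, and have length
$n\gtrsim d^{\omega+1}$.
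\end{enumerate}
Then the DART chain satisfies
\begin{equation}\label{eq:main}
  t_\delta(\mu)\lesssim\frac\gamma\lambda\log\frac{2\beta}\delta.
\end{equation}
\end{theorem}

Note that $\tau=1$ whenever $2\beta/\delta\le(\kappa d)^{\log(\kappa d)}$. In that range the
localisation does not depend on the warmness or on the tolerance. Taking equality in
\eqref{eq:gamma} gives the direct improvement of \eqref{eq:KS}.

\begin{corollary}\label{cor:KS}
In Theorem~\ref{thm:upper}, suppose that $\eta^2\lesssim L\max\{1,\kappa/d\}$, that $\tau=1$, and that
\eqref{eq:gamma} is an equality. Then
\[
  t_\delta(\mu)\lesssim\kappa\max\{\kappa/d,\sqrt d\}\log\frac{2\beta}\delta .
\]
If $\Lambda=0$, then $\sqrt d$ may be replaced by $d^{1/3}$.
\end{corollary}

\begin{remark}
The restriction $\gamma\beta/(\lambda\delta)\le e^{c_0d}$ plays the role of the assumption
$2\beta/\delta\le e^d$ in \cite{KS26}. It is somewhat stronger, since it has a smaller constant and
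excludes exponentially large $\kappa$. Wherever it holds we have $\tau\le d$. Hence, at the fidelity of
Corollary~\ref{cor:KS} and with equality in \eqref{eq:gamma}, the bound \eqref{eq:main} never
exceeds the order of \eqref{eq:KS}. The root chains are of the same length as in \cite{KS26}.
\end{remark}

\subsection{A Matching Lower Bound}

Each term in \eqref{eq:gamma} is necessary, up to the point where MRW becomes preferable. Put
\[
  \gamma_\star\coloneqq\Lambda\sqrt d+Ld^{1/3}+\min\{\eta^2,Ld\}.
\]

\begin{theorem}\label{thm:lower}
There is a universal constant $C_1$ for which the following holds. Let $d\ge C_1$,
$C_1\log d\le\kappa\le e^{d/C_1}$, $0\le\Lambda\le L$ and $\eta^2\ge L$. Then there are
$\lambda$-strongly convex functions $f,g$ with $L$-Lipschitz gradients, and a $2$-warm start $\mu$, such that:
\begin{enumerate}[label=(\alph*)]
\item $g$ has roughness at most $\Lambda$, its minimiser lies in $\mc K$, and
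$\norm{\nabla f-\nabla g}\le\eta$ on $\R^d$;
\item for all $\theta\in[0,1]$, $\gamma>0$ and $\delta\le1/10$, DART with exact proposals satisfies
\[
  t_\delta(\mu)\gtrsim\frac{\gamma_\star}\lambda\log\frac1\delta .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, suppose also that $\kappa/\delta\le e^{cd}$ for a small
universal $c$, and that $\log(4/\delta)\le\log^2(\kappa d)$. Then
\[
  \inf_{\theta,\gamma}\ \sup_{f,g,\mu}\ t_\delta(\mu)\asymp\frac{\gamma_\star}\lambda\log\frac1\delta .
\]
The supremum is over $2$-warm starts and $\lambda$-strongly convex pairs with $L$-Lipschitz gradients,
roughness at most $\Lambda$, and gradient error at most $\eta$ on $\mc K$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\eta^2\le Ld$, the upper bound is
Theorem~\ref{thm:upper}. Otherwise take $\theta=0$ and $\gamma=Ld$. This is MRW with proposal
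variance $1/(Ld)$, whose spectral gap is $\gtrsim1/(\kappa d)$ by \cite[Theorem~1]{ALPW24}.
\end{proof}

\subsection{Practical Aspects}

For quadratic $g$ the ratio $N_x/N_z$ in \eqref{eq:alpha} is explicit. Otherwise it is estimated in
\cite{KS26}, and the resulting bias lies outside the guarantee \eqref{eq:KS}. The exchange
algorithm of Murray, Ghahramani and MacKay \cite{MGM06}, combined with a translation, avoids the
ratio. After $z\sim\Pi_x$, draw $w\sim\Pi_z$ and accept $z$ with probability
\begin{equation}\label{eq:exchange}
  \min\Big\{1,\exp\Big(f(x)-f(z)+\theta\big[g(z)-g(x)+g(w)-g(w+x-z)\big]\Big)\Big\}.
\end{equation}
Each step still needs only one new value of $f$, and no gradients.

\begin{corollary}\label{cor:exchange}
With exact draws, the chain defined by \eqref{eq:exchange} is $\Pi$-reversible.
Theorem~\ref{thm:upper} with $\Lambda=L$ holds for this chain, where (iii) applies to both draws.
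\end{corollary}

\section{Proofs}\label{sec:proofs}

The upper bound is proved in three stages. We first show that the log-weight $W$ is Lipschitz on a
convex set of overwhelming mass. We then compare the proposal with the Langevin diffusion, as
was done for MALA in \cite{CLA21}, and find that the acceptance probability is at least of order
$e^{-H_+}$ for an explicit function $H$. The usual next step would be to discard the states where $H$ is
large. Their mass would have to be polynomially small in $\kappa d$, and this costs logarithms in the step
size. We use instead that $H$ is a divergence, and construct a flow whose Jacobian compensates for the factor
$e^{-H_+}$.

Until Section~\ref{sec:lower} we work under the hypotheses of Theorem~\ref{thm:upper}. The constant $C_0$ is
chosen large and then $c_0$ small, which forces $d$ to be large. Implicit constants depend on neither. Put
\[
  h=1/\gamma,\qquad D=2\eta+\Lambda\sqrt{hd}+6L^{3/2}h\sqrt d,\qquad\sigma=D\sqrt h .
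\]
By \eqref{eq:gamma},
\begin{equation}\label{eq:small}
  Lh\le1/C_0,\qquad \sigma^2\lesssim h\eta^2+\Lambda^2h^2d+L^3h^3d\lesssim\frac1{C_0\tau}.
\end{equation}

\subsection{Drift and Concentration of Localised Surrogate Measures}

Define the compact convex sets
\[
  \mc X_0=\big\{x:\norm{x-x^\star}\le2\sqrt{d/\lambda},\ f(x)-f(x^\star)\le3d\big\},\qquad
  \mc X=\mc X_0+\mathbb B(0,\sqrt{d/L})\subset\mc K .
\]
Convexity gives $f(\frac{x+x^\star}2)-f(x^\star)\le\frac12(f(x)-f(x^\star))$, so a change of variables yields
$\Pi(e^{(f-f(x^\star))/2})\le2^d$. Together with \eqref{eq:ball}, this shows that
$\Pi(\mc X_0^{\mathrm c})\le2e^{-d/2}$. Since $\norm{\nabla f}^2\le2L(f-f(x^\star))$, we also have
\begin{equation}\label{eq:grad}
  \norm{\nabla f}\le4\sqrt{Ld}\quad\text{and}\quad\norm{\nabla g}\le4\sqrt{Ld}+\eta\qquad\text{on }\mc X.
\end{equation}

\begin{lemma}\label{lem:short}
For $x\in\mc X$, the mode $a_x$ of $\Pi_x$ satisfies $\norm{a_x-x}\le\sqrt{hd}$. The set
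\[
  \Omega=\{(x,z):x\in\mc X_0,\ \norm{z-x}\le4\sqrt{hd}\}
\]
is contained in $\mc X\times\mc X$, and $J(\Omega^{\mathrm c})\le3e^{-d/2}$.
\end{lemma}

\begin{proof}
The potential $V_x$ is $(\gamma/2)$-strongly convex and $\nabla V_x(x)=\nabla g(x)/2$. Hence
$\norm{a_x-x}\le h\norm{\nabla g(x)}\le\sqrt{hd}$, by \eqref{eq:small} and \eqref{eq:grad}. By \eqref{eq:ball}, a
draw from $\Pi_x$ lies within $2\sqrt{2hd}$ of $a_x$ except with probability $e^{-d/2}$. Finally,
$4\sqrt{hd}\le\sqrt{d/L}$.
\end{proof}

For $0<s\le h$, let $\Pi_x^s$ be the proposal measure with $\gamma$ replaced by $1/s$. Define
\[
  u_s(x)=\E\,e^{-g(x+\sqrt s\,\xi)/2},\qquad b_s(x)=\Pi_x^s(\nabla g)=-2\nabla\log u_s(x),\qquad b_0=\nabla g .
\]
In \cite{KS26}, DART is motivated by the observation that the averaged gradient $b_h$ should stand in for $\nabla f$.
We need a quantitative form of this at all scales $s\le h$.

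\begin{lemma}\label{lem:drift}
For $x\in\mc X$ and $0\le s\le h$ we have $\norm{b_s(x)-\nabla f(x)}\le D$. Consequently, $W$ is
$D$-Lipschitz on $\mc X$.
\end{lemma}

\begin{proof}
The case $s=0$ is hypothesis (i). For $s>0$ let $\rho=\mc N(x,s\mathbb I)$. The measure $\Pi_x^s$ is
$(2s)^{-1}$-strongly log-concave, and $\nabla\log(\mathrm d\rho/\mathrm d\Pi_x^s)=\nabla g/2$. By \eqref{eq:LSI},
\[
  \norm{b_s(x)-\rho(\nabla g)}\le L\,\mc W_2(\rho,\Pi_x^s)\le Ls\,\rho(\norm{\nabla g}^2)^{1/2}
  \le Ls\big(\norm{\nabla g(x)}+L\sqrt{sd}\big).
\]
By \eqref{eq:grad} and $Ls\le1$, this is at most $\eta+5L^{3/2}h\sqrt d$. Definition~\ref{def:rough} and (i) give
$\norm{\rho(\nabla g)-\nabla f(x)}\le\Lambda\sqrt{hd}+L^{3/2}h\sqrt d+\eta$. The two bounds sum to $D$.
Since $N_x$ is a constant multiple of $u_h(x)$, we have $\nabla W=\frac12(b_0+b_h)-\nabla f$. The last claim
follows because $\mc X$ is convex.
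\end{proof}

\subsection{A Pointwise Bound on the Acceptance Probability}

We first replace $f$ and $W$ by smooth functions. Let $f^\circ$ be a Gaussian mollification of $f$, with
variance so small that
\[
  |f^\circ-f|\le1,\qquad\norm{\nabla f^\circ-\nabla f}\le\min\{D,\sqrt{Ld}\}\qquad\text{on }\R^d .
\]
Then $\lambda\mathbb I\preceq\nabla^2f^\circ\preceq L\mathbb I$, all higher derivatives of $f^\circ$ are bounded, and the
density of $\Pi^\circ\propto e^{-f^\circ}$ is within a factor $e^2$ of $\pi$. Let $P_t$ and $\mc L$ be as in
\eqref{eq:semigroup}.

Next, compose $W$ with the projection onto $\mc X$ and mollify. This gives a smooth, globally
$D$-Lipschitz function $W^\circ$, with bounded derivatives of all positive orders and $|W^\circ-W|\le1$ on $\mc X$. Set
\[
  \alpha^\circ(x,z)=\frac1{1+e^{W^\circ(x)-W^\circ(z)}},\qquad H=W^\circ-P_hW^\circ .
\]
Then $\alpha\ge e^{-2}\alpha^\circ$ on $\Omega$, and $\log\alpha^\circ$ is $D$-Lipschitz in each argument.

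\begin{lemma}\label{lem:accept}
For every $x\in\mc X_0$, we have $\int\alpha^\circ(x,z)\,\Pi_x(\mathrm dz)\gtrsim e^{-H_+(x)}$.
\end{lemma}

\begin{proof}
Consider two laws on paths $(X_t)_{t\le h}$ that start at $x$. The first is the law of the diffusion
$\mathrm dX_t=-\frac12\nabla f^\circ(X_t)\dd t+\mathrm dB_t$, whose endpoint has law $P_h(x,\cdot)$. The second has density
$e^{-g(X_h)/2}/u_h(x)$ with respect to Wiener measure, so its endpoint has law $\Pi_x$; this is
F\"ollmer's construction \cite{Fol85}. The function $u_s$ solves the heat equation, so It\^o's formula for
$\log u_{h-t}(X_t)$ gives
\[
  \log\frac{e^{-g(X_h)/2}}{u_h(x)}
  =-\frac12\int_0^h\ip{b_{h-t}(X_t),\mathrm dX_t}-\frac18\int_0^h\norm{b_{h-t}(X_t)}^2\dd t .
\]
By Girsanov's theorem for Lipschitz drifts, the log-density of the first law is the same expression with
$\nabla f^\circ$ in place of $b_{h-t}$. The density $R$ of the second law with respect to the first thus satisfies
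\[
  \log R=\frac12\int_0^h\ip{e_t,\mathrm dB_t}-\frac18\int_0^h\norm{e_t}^2\dd t,\qquad
  e_t=\nabla f^\circ(X_t)-b_{h-t}(X_t).
\]

Let $\zeta$ be the exit time of the diffusion from $\mathbb B(x,\sqrt{d/L})\subset\mc X$. Up to time $\min\{\zeta,h\}$ we have
$\norm{e_t}\le2D$ by Lemma~\ref{lem:drift}, and the drift moves the path by at most
$\frac52h\sqrt{Ld}\le\frac12\sqrt{d/L}$. Doob's inequality for $\norm{B_t}^2$ then gives $\Pr(\zeta<h)\le4Lh$. Using
$(1-R)_+\le\min\{1,|\log R|\}$ and It\^o's isometry for the stopped integral, we obtain
\[
  \tv{\Pi_x-P_h(x,\cdot)}\le\E(1-R)_+\le4Lh+\sigma+\sigma^2/2\le1/4 .
\]

By \eqref{eq:semigroup}, the variance of $W^\circ$ under $P_h(x,\cdot)$ is at most $\sigma^2\le1/4$. The set
$\{z:W^\circ(z)\ge P_hW^\circ(x)-1\}$ therefore has mass at least $3/4$ under $P_h(x,\cdot)$, and at least $1/2$ under
$\Pi_x$. On this set $\alpha^\circ(x,z)\ge(1+e^{H(x)+1})^{-1}$.
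\end{proof}

\subsection{A Poincar\'e Inequality Weighted by Acceptance}

The next lemma is the central step. Its point is that the large factor $e^k$ multiplies $h$, and
not $1/\lambda$. Transporting a Poincar\'e inequality along a Lipschitz flow built from a semigroup is an
idea from \cite{KM12,FMS24}. The flow used here is a different one, designed so that its Jacobian matches the
acceptance probability.

\begin{lemma}\label{lem:flow}
For $k\ge0$ we have $\Pi(H>k)\lesssim e^{-k^2/(2\sigma^2)}$. Moreover, for every Lipschitz $C^1$ function
$\psi\colon\R^d\to[0,\beta]$,
\[
  \Var_\Pi(\psi)\lesssim\big(\lambda^{-1}+he^k\big)\int e^{-H_+}\norm{\nabla\psi}^2\dd\Pi+\beta^2\,\Pi(H>k).
\]
\end{lemma}

\begin{proof}
The densities of $\Pi$ and $\Pi^\circ$ are comparable, so it suffices to treat $\Pi^\circ$. Put
$U=\int_0^hP_tW^\circ\dd t$. By \eqref{eq:semigroup},
\begin{equation}\label{eq:U}
  H=-\mc LU,\qquad\norm{\nabla U}\le hD,\qquad\norm{\nabla H}\le2D .
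\end{equation}
For $a\ge0$, integration by parts gives
\[
  \frac{\mathrm d}{\mathrm da}\Pi^\circ(e^{aH})=\frac a2\,\Pi^\circ\big(e^{aH}\ip{\nabla H,\nabla U}\big)\le a\sigma^2\,\Pi^\circ(e^{aH}).
\]
Hence $\Pi^\circ(e^{aH})\le e^{a^2\sigma^2/2}$, which implies the tail bound.

We next bound the Hessian of $U$. Since $\nabla\mc L=\mc L\nabla-\frac12\nabla^2f^\circ\,\nabla$, Duhamel's formula gives
\[
  \nabla P_tW^\circ=P_t(\nabla W^\circ)-\frac12\int_0^tP_{t-s}\big(\nabla^2f^\circ\,\nabla P_sW^\circ\big)\dd s .
\]
Take the inner product with a fixed unit vector and differentiate. The bound
$\norm{\nabla P_tF}\le t^{-1/2}\sup|F|$ from \eqref{eq:semigroup} yields
$\norm{\nabla^2P_tW^\circ}\le D/\sqrt t+LD\sqrt t\le2D/\sqrt t$ for $t\le h$. Therefore $\norm{\nabla^2U}\le4\sigma$.

Choose a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le1$. Let
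$(\Psi_t)_{0\le t\le1}$ be the flow of the vector field $v=-\frac12\chi(H)\nabla U$. By \eqref{eq:U} and $\sigma\le1$,
\begin{gather*}
  \norm v\le hD/2\le\sqrt h,\qquad\norm{\nabla v}\le2\sigma+\sigma^2\le3,\\
  \operatorname{div}v-\ip{\nabla f^\circ,v}=\chi(H)H-\tfrac12\chi'(H)\ip{\nabla H,\nabla U}\ge H_+-3 .
\end{gather*}
Each $\Psi_t$ is thus an $e^3$-Lipschitz diffeomorphism, and $H$ varies by at most $\sigma^2\le1$ along a trajectory. By
Liouville's formula, the image of $\Pi^\circ$ under $\Psi_t$ has, at the point $y=\Psi_t(x)$, the relative density
\begin{equation}\label{eq:jac}
  \frac{\mathrm d(\Psi_t)_\#\Pi^\circ}{\mathrm d\Pi^\circ}(y)
  =\exp\Big(-\int_0^t\big(\operatorname{div}v-\ip{\nabla f^\circ,v}\big)(\Psi_s(x))\dd s\Big)\le e^{4-tH_+(y)} .
\end{equation}
Apply the Poincar\'e inequality \eqref{eq:PI} to $\psi\circ\Psi_1$, and then use \eqref{eq:jac} with $t=1$:
\[
  \Var_{\Pi^\circ}(\psi\circ\Psi_1)\le\frac{e^6}\lambda\int\norm{\nabla\psi}^2\circ\Psi_1\dd\Pi^\circ
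  \lesssim\frac1\lambda\int e^{-H_+}\norm{\nabla\psi}^2\dd\Pi^\circ .
\]
It remains to compare $\psi$ with $\psi\circ\Psi_1$. Pointwise,
$(\psi-\psi\circ\Psi_1)^2\le h\int_0^1\norm{\nabla\psi}^2\circ\Psi_t\dd t$. Using \eqref{eq:jac} again,
\[
  \int_{\{H\le k\}}(\psi-\psi\circ\Psi_1)^2\dd\Pi^\circ\lesssim h\int_{\{H\le k+1\}}\norm{\nabla\psi}^2\dd\Pi^\circ
  \lesssim he^k\int e^{-H_+}\norm{\nabla\psi}^2\dd\Pi^\circ .
\]
On $\{H>k\}$ the squared difference is at most $\beta^2$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:exchange}}

We derive a weak Poincar\'e inequality, in the sense of \cite{ALPW22}, for the chain with exact proposals,
and then account for the root chains. For other transfers of Poincar\'e inequalities from diffusions to Markov
chains, see \cite{Tra26}.

\paragraph{The Dirichlet form.}
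Let $\varphi\colon\R^d\to[0,\beta]$ be measurable. Let $\mc R_x$ be the probability measure proportional to
$\alpha^\circ(x,\cdot)\,\Pi_x$, and set
\[
  \psi(x)=\mc R_x(\varphi),\qquad q(x)=\int(\varphi(z)-\varphi(x))^2\,\mc R_x(\mathrm dz)\le\beta^2 .
\]
Use Lemma~\ref{lem:accept} on $\mc X_0$, then Lemma~\ref{lem:short} and $\alpha^\circ\lesssim\alpha$ on $\Omega$. This gives
\begin{equation}\label{eq:q}
\begin{split}
  \int e^{-H_+}q\dd\Pi&\lesssim\iint_\Omega(\varphi(z)-\varphi(x))^2\alpha(x,z)\dd J+\beta^2e^{-d/2}\\
  &\lesssim\mc E(\varphi)+\beta^2e^{-d/2}.
\end{split}
\end{equation}

We claim that
\begin{equation}\label{eq:smooth}
  (\varphi-\psi)^2+h\norm{\nabla\psi}^2\lesssim q\qquad\text{on }\R^d .
\end{equation}
The first term is bounded by Jensen's inequality. For the second, fix a unit vector $e$ and differentiate under the
integral sign:
\[
  \ip{e,\nabla\psi(x)}=\Cov_{z\sim\mc R_x}\big(\varphi(z),\ \gamma\ip{e,z}+\ip{e,\nabla_x\log\alpha^\circ(x,z)}\big).
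\]
Recall that $\Pi_x$ is $(\gamma/2)$-strongly log-concave and $\log\alpha^\circ(x,\cdot)$ is $D$-Lipschitz. By \eqref{eq:PI} and
Jensen's inequality, $\mathrm d\mc R_x/\mathrm d\Pi_x$ has second moment at most $e^{4\sigma^2}$ under $\Pi_x$. Also by \eqref{eq:PI}, the
centred fourth moment of $\ip{e,z}$ under $\Pi_x$ is $\lesssim h^2$. Cauchy--Schwarz now gives
$\Var_{\mc R_x}\ip{e,z}\lesssim h$. Hence
$\ip{e,\nabla\psi(x)}^2\lesssim(\gamma+D^2)\Var_{\mc R_x}(\varphi)\lesssim\gamma q(x)$, which proves \eqref{eq:smooth}.

\paragraph{Mixing with exact proposals.}
Take $k=\log(\gamma/\lambda)$. We have $\Pi(q)\le e^k\int e^{-H_+}q\dd\Pi+\beta^2\Pi(H>k)$. Combining this with
Lemma~\ref{lem:flow}, \eqref{eq:q} and \eqref{eq:smooth} yields
\[
  \Var_\Pi(\varphi)\le2\Var_\Pi(\psi)+2\Pi(q)
  \lesssim\frac\gamma\lambda\,\mc E(\varphi)+\frac\gamma\lambda\beta^2e^{-d/2}+\beta^2e^{-k^2/(2\sigma^2)} .
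\]
By (ii), the second term on the right is at most $\delta^2e^{2c_0d-d/2}$. For the third, note that
$k\ge\frac13\log(\kappa d)$. By \eqref{eq:small} and the definition of $\tau$, we get
$k^2/\sigma^2\gtrsim C_0\log(2\beta/\delta)$. For $C_0$ large and $c_0$ small, we conclude that
\begin{equation}\label{eq:WPI}
  \Var_\Pi(\varphi)\le C\,\frac\gamma\lambda\,\mc E(\varphi)+\frac{\delta^2}2
  \qquad\text{whenever }0\le\varphi\le\beta .
\end{equation}
The density $\varphi_i$ of $T^i\mu$ with respect to $\Pi$ is $T^i\varphi_0$, so it takes values in $[0,\beta]$. By
\eqref{eq:decay} and \eqref{eq:WPI},
\[
  \Var_\Pi(\varphi_i)\le\delta^2/2+\beta e^{-i\lambda/(C\gamma)} .
\]
There is thus an integer $N\asymp(\gamma/\lambda)\log(2\beta/\delta)$ with
$\tv{T^N\mu-\Pi}\le\frac12\Var_\Pi(\varphi_N)^{1/2}<\delta/2$.

\paragraph{The exchange version.}
Write $w=z+y$ in \eqref{eq:exchange}. In stationarity, accepted moves from $x$ to $z$ have density
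\[
  \int\min\big\{J(x,z)\,\pi_z(z+y),\ J(z,x)\,\pi_x(x+y)\big\}\dd y ,
\]
since the normalising constants cancel in the ratio of the two entries. This expression is symmetric in $x$ and $z$, which
proves reversibility. It is at least $\min\{J(x,z),J(z,x)\}$ times
$\int\min\{\pi_z(z+y),\pi_x(x+y)\}\dd y$.

The log-ratio of the last two densities has gradient at most $L\norm{x-z}/2$ in norm. For $(x,z)\in\Omega$, \eqref{eq:LSI}
bounds their relative entropy by $4L^2h^2d$, which is at most $4/C_0^2$ when $\Lambda=L$. By Pinsker's inequality the
last integral is then at least $1/2$. So \eqref{eq:q} holds for this chain, and the rest of the argument is unchanged.

\paragraph{Root chains.}
This step follows the perturbation argument of \cite{KS26}. The curvature of $V_x$ lies between $\gamma/2$ and
$L'=\gamma+M/2\le3\gamma/2$, so
\[
  \pi_x(z)\ge\Big(\frac{\gamma}{4\pi}\Big)^{d/2}e^{-L'\norm{z-a_x}^2/2}.
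\]
For $x\in\mc X$, Lemma~\ref{lem:short} gives
$\mathrm d\mu_x/\mathrm d\Pi_x\le6^{d/2}e^{L'\norm{x-a_x}^2}\le e^{3d}$. Also $\log(N/\delta)\lesssim d$ by (ii). By
Condition~\ref{cnd:root}, a root chain of length $n\gtrsim d^{\omega+1}$ with centre in $\mc X$ therefore has
total variation error at most $\delta/(8N)$.

Couple the implemented chain to the exact one, draw by draw. In each step of the exact chain, the state and the
proposal have joint law at most $\beta J$. The probability that one of the first $N$ pairs lies outside $\Omega$ is thus at
most $3N\beta e^{-d/2}\le\delta/4$. While the pairs lie in $\Omega$, all centres lie in $\mc X$. There are at most $2N$ draws, so
they contribute a further failure probability of at most $\delta/4$. After $N$ steps the implemented chain is
therefore at distance less than $\delta$ from $\Pi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

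The example combines the cosine perturbation of \cite{CLA21} with one slow coordinate, as in \cite{WSC22}. Here the
proposal is not Gaussian and all pairs $(\theta,\gamma)$ must be covered, so we use several frequencies and two
further types of coordinates. Rescale so that $L=1$, and write $h=1/\gamma$. Then $\gamma_\star\le3d$.

\paragraph{The example.}
Let $f$ and $g$ be sums of one-dimensional potentials $f_i$ and $g_i$ of the following types.
\begin{enumerate}[label=(\Alph*)]
\item The first coordinate has $f_1=g_1=\lambda x^2/2$.
\item One coordinate has $f_i=mx^2/2$ and $g_i=f_i+px$, where $p=\min\{\eta,\sqrt d\}\ge1$ and
$m=\max\{\lambda,p\sqrt{\lambda/d}\}\le1$.
\item There are $\lfloor d/4\rfloor$ coordinates with $f_i=g_i=x^2/2$, and as many with $f_i=g_i=x^2/4$.
\item If $\Lambda>0$, then for each $j\ge1$ with $\varepsilon_j\coloneqq2^j/\sqrt d\le10^{-3}$ there are
$d_j=\lfloor2^{-j-2}d\rfloor$ coordinates with
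\[
  f_i=g_i=x^2/4-\varepsilon_j\cos(x/a_j),\qquad a_j^2=4\varepsilon_j/\Lambda .
\]
\end{enumerate}
The remaining coordinates have $f_i=g_i=x^2/2$. All second derivatives lie in $[\lambda,1]$, and the cosine part has a
$(\Lambda/4)$-Lipschitz gradient. The gradient error is $p\le\eta$, and the two minimisers are at distance
$p/m\le\sqrt{d/\lambda}$. This proves (a).

\paragraph{Reduction to affinities.}
The density $J$ is a product of factors $J_i$. Define
\[
  A_i=\iint\sqrt{J_i(x,z)J_i(z,x)}\dd x\dd z\le1,\qquad A=\prod_{i\ge2}A_i .
\]
Let $\varphi(x)=\sin(\sqrt\lambda\,x_1)$. Then $\Pi(\varphi)=0$ and $\Pi(\varphi^2)>2/5$, and $\mu=(1+\varphi)\Pi$ is $2$-warm. In
\eqref{eq:form}, bound the minimum by the geometric mean, which factorises. In the first coordinate, bound the geometric mean by the
arithmetic mean and use Lemma~\ref{lem:affinity}(a). This gives
$\mc E(\varphi)\le\lambda\min\{h,\kappa\}A$. We shall show that
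\begin{equation}\label{eq:goal}
  \min\{h,\kappa\}\,A\lesssim1/\gamma_\star\qquad\text{for all }\theta\in[0,1],\ h>0 .
\end{equation}
Given \eqref{eq:goal}, Jensen's inequality for the spectral measure of $\varphi$ yields
\[
  2\tv{T^i\mu-\Pi}\ge\ip{\varphi,T^i\varphi}_\Pi\ge\tfrac25\,(1-C\lambda/\gamma_\star)^i ,
\]
where $C\lambda/\gamma_\star\le1/2$ if $C_1$ is large. This implies (b).

\paragraph{The case $h\le1$.}
By Lemma~\ref{lem:affinity}(b), the coordinates (C) give
\[
  A\le\exp\big(-cdh((1-2\theta)^2+h^2)\big).
\]
If $\theta\notin[1/4,3/4]$, then $hA\lesssim1/d$, which suffices. Now let $\theta\in[1/4,3/4]$. The same bound gives
$hA\lesssim d^{-1/3}$. By Lemma~\ref{lem:affinity}(a), coordinate (B) gives $A\le e^{-cp^2h}$, so $hA\lesssim p^{-2}$.

It remains to show that $\Lambda\sqrt d\,hA\lesssim1$, and we may assume $\Lambda h\sqrt d\ge2000$. Take the largest $j$ with
$\varepsilon_j\le\Lambda h/1000$. Then $j\ge1$, $\varepsilon_j\le10^{-3}$ and $a_j^2\le h/250$, and
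$d_j\varepsilon_j^2\gtrsim2^j\gtrsim\Lambda h\sqrt d$. Lemma~\ref{lem:affinity}(c) gives $A\le e^{-c\Lambda h\sqrt d}$, as required.

\paragraph{The case $h>1$.}
We show that $\min\{h,\kappa\}A\lesssim1/d$. If $\theta<1/4$, the coordinates (C) give $A\le e^{-cd}$, and it is enough that
$\kappa\le e^{d/C_1}$. If $\theta\ge1/4$, the coordinates (B) and (C) together give
\[
  A\le\exp\big(-cd/h^2-cp^2\min\{h,1/m\}\big).
\]
For $h\le1/m$, use $p\ge1$ and $d/h^2+h/2\gtrsim d^{1/3}$ to obtain $hA\lesssim e^{-cd^{1/3}}\lesssim1/d$. For $h>1/m$, use
$p^2/m\ge\min\{\kappa,\sqrt{\kappa d}\}$. Since $\kappa\ge C_1\log d$ and $d\ge C_1$, this gives $A\le1/(\kappa d)$ for large $C_1$.
This proves \eqref{eq:goal}. \qed

\appendix

\section{One-Dimensional Auxiliary Results}

In this appendix $d=1$, $\theta\in[0,1]$ and $h=1/\gamma$. We let $(X,Z)\sim J$, and write
$J^\top(x,z)=J(z,x)$ and $A=\iint\sqrt{JJ^\top}$.

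\begin{lemma}\label{lem:affinity}
\begin{enumerate}[label=(\alph*)]
\item If $f=mx^2/2$ and $g=f+px$, then $A\le\exp\big(-\theta^2p^2/(4(\gamma+\theta m))\big)$. If $p=0$, then $\E(Z-X)^2\le2h$.
\item Let $A'$ and $A''$ be the values of $A$ for $f=g=x^2/2$ and for $f=g=x^2/4$. Then
\[
  1-A'A''\gtrsim
  \begin{cases}
    h\big((1-2\theta)^2+h^2\big), & h\le1,\\
    h^{-2}, & h>1,\ \theta\ge1/4,\\
    1, & h>1,\ \theta<1/4.
  \end{cases}
\]
\item Let $f=g=x^2/4-\varepsilon\cos(x/a)$, where $0<\varepsilon\le10^{-3}$. If $250a^2\le h\le1$ and $\theta\le3/4$, then
$1-A\gtrsim\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\varrho=(1+\theta mh)^{-1}$. Then $Z=\varrho X-\theta p\varrho h+\sqrt{\varrho h}\,\xi$. The increment $Z-X$ is Gaussian with mean
$-\theta p\varrho h$ and variance $s^2=(1-\varrho)^2/m+\varrho h\le2\varrho h$. Under $J^\top$ its sign is reversed. Passing to image
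measures can only increase the affinity, so $A\le\exp(-(\theta p\varrho h)^2/(2s^2))$. Both claims follow.

(b) Let $F(x,z)$ be antisymmetric. By Cauchy--Schwarz,
\[
  (2\E F)^2=\Big(\iint F\,(J-J^\top)\Big)^2
  \le\iint\big(\sqrt J-\sqrt{J^\top}\big)^2\iint F^2\big(\sqrt J+\sqrt{J^\top}\big)^2\le8(1-A)\,\E F^2 .
\]
For $f=g=mx^2/2$, take $F=m(z^2-x^2)$ and put $u=mh$. Then
\[
  \E F=\varrho^2+\varrho u-1=\varrho^2u\,G(u),\qquad G(u)\coloneqq1-2\theta+\theta(1-\theta)u .
\]
Gaussian fourth moments give $\E F^2\le3m^2\,\E(Z-X)^2\,\E(Z+X)^2\le6\varrho u(4+\varrho u)$. Hence
\begin{equation}\label{eq:gauss}
  1-A\ge\frac{\varrho^3u\,G(u)^2}{12(4+\varrho u)} .
\end{equation}
Since $G$ is affine,
\[
  \max\{|G(h)|,|G(h/2)|\}\gtrsim|1-2\theta|+\theta(1-\theta)h\gtrsim|1-2\theta|+\min\{h,1\}.
\]
Apply \eqref{eq:gauss} with the value $m\in\{1,1/2\}$ that attains this maximum. In the first case $\varrho\asymp1$, and in the second
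$\varrho\asymp1/h$, which gives the stated bounds. In the third case take $m=1$. Then $G(u)\ge1/(2\varrho)$ and $\varrho u\ge4/5$, so the
right-hand side of \eqref{eq:gauss} is $\gtrsim1$.

(c) Put $\varrho=(1+\theta h/2)^{-1}\in[1/2,1]$. The measure $\Pi_x$ is $\mc N(\varrho x,\varrho h)$ reweighted by
$e^{\theta\varepsilon\cos(z/a)}$. Therefore $W(x)$ is the sum of a quadratic polynomial and
\[
  (1-\theta)\varepsilon\cos(x/a)-r(x),\qquad
  r(x)=\log\E\exp\Big(\theta\varepsilon\cos\frac{\varrho x+\sqrt{\varrho h}\,\xi}a\Big).
\]
Jensen's inequality and Hoeffding's lemma give $|r|\le\varepsilon e^{-\varrho h/(2a^2)}+\varepsilon^2/2\le\varepsilon/32$.

Fix $x$. The third difference with step $\pi a$ annihilates quadratics and multiplies $\cos(z/a)$ by $-8$. The absolute values of its
coefficients sum to $8$. So if $|\cos(z/a)|\ge1/2$, then at least one of the four points $z+l\pi a$, $l=0,\dots,3$, belongs to
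\[
  S=\{y:|W(y)-W(x)|\ge\varepsilon/16\}.
\]
It follows that $S$ occupies at least one sixth of every interval of length $4\pi a$. We have $4\pi a\le\sqrt h$, and
$\pi_x\gtrsim h^{-1/2}$ on $[\varrho x-\sqrt h,\varrho x+\sqrt h]$. Hence $\Pi_x(S)\gtrsim1$, uniformly in $x$. Since
$J^\top/J=e^{W(z)-W(x)}$, we conclude that
\[
  1-A=\tfrac12\,\E\big(1-e^{(W(Z)-W(X))/2}\big)^2\gtrsim\varepsilon^2 .\qedhere
\]
\end{proof}

\end{document}
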